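# How Far the Convex Bayesian Posterior Determines the Dempster/Shafer Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the result of Dempster/Shafer updating be read off the convex set of Bayesian posteriors, once the prior and the evidence have been forgotten? We take a finite frame, a prior that is at least 2-monotone, and evidence that is certain or is given by a simple (more generally, consonant) support function, which the Bayesian treats as a likelihood. We assume that every member of the posterior set gives positive probability to at least three atoms. (1) The set then determines, up to one common factor, the Dempster plausibility of every event whose upper posterior probability is less than 1. (2) If the evidence is known to exclude no atom, the set determines the Dempster posterior exactly. (3) For belief function priors, it determines every Dempster plausibility to within $2^{2-\nu}$, where $\nu$ is the fractional packing number of the events with positive lower posterior probability. The determination is exact if the Dempster posterior has fewer than $2^{\nu-1}-1$ foci. (4) For priors of each order of monotonicity we bound the relative error, and the bound is best possible for every integer $\nu\ge3$. The main tool is an inequality that contains both Shearer's inequality and the extreme case of approximate inclusion-exclusion.

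---

**1.** Kyburg (1984) showed that the intervals produced by Dempster conditioning lie inside those produced by conditionalizing a convex set of probabilities. In his section 8 he raises the question of where this additional precision belongs: in the rule for updating, or in a rule for deciding that is applied afterward. Behind that question lies a mathematical one. *Can* the precision be supplied afterward? An agent who has updated in the Bayesian way holds only a convex set of posterior probabilities. If she is to imitate the Dempster/Shafer agent, she must find his beliefs in that set.

It looks as though she cannot. Dempster conditioning on $E$ keeps the priors that made $E$ most probable (Gilboa and Schmeidler, 1993), and $P(E)$ is just what conditionalization divides out. We shall see that she often can, because the shape of the posterior set preserves nearly everything she needs.

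**2.** Earlier comparisons of the two rules start from the prior. That is true of the inclusion theorem (Dempster, 1967; Kyburg, 1984), of the study of dilation and sure loss by Gong and Meng (2021), and of the rules of Cheng (2022), which interpolate between the two. Cano, Moral and Verdegay-López (1991) observe that normalization discards the likelihoods of the priors, and for that reason they retain the unnormalized set.

The work closest to ours concerns what the posterior *intervals* omit. Fagin and Halpern (1991) and Jaffray (1992) proved that the Bayesian lower envelope of a conditioned belief function is again a belief function, and Jaffray showed that it does not in general characterize the posterior set. Chrisman (1996) avoids the loss by storing unnormalized upper and lower probabilities. Our problem is the inverse one, of extracting such quantities from the normalized set. I know of no earlier treatment of it.

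It leads to a problem about set functions, of which two cases are known. For submodular functions there is the fractional form of Shearer's inequality (see Madiman and Tetali, 2010). For coverage functions on $k$ points, the values on proper subsets fix the value on the whole set to relative error $2^{1-k}$. This is the extreme case of approximate inclusion-exclusion (Linial and Nisan, 1990), and it gives the contrast bound of Naor and Shamir (1995). Lemma 3 below contains both. It extends the exponential bound to overlapping, fractionally weighted families, and it covers every order of monotonicity in between.

**3.** Let $\Theta$ be a finite frame. For a set function $b$ and $x\notin Y$, put $\Delta_xb(Y)=b(Y\cup\{x\})-b(Y)$. A *difference of order $j$* is obtained by applying $j$ such operators with distinct atoms. The difference of order 0 is $b$ itself.

Call $b$ *$r$-monotone* if its differences of orders $0,\dots,r$ are nonnegative. Call $f$ *$r$-alternating* if $f(\emptyset)=0$ and, for $1\le j\le r$, its differences of order $j$ are nonnegative for odd $j$ and nonpositive for even $j$. The second condition says that $Y\mapsto f(\Theta)-f(\Theta\setminus Y)$ is $r$-monotone. The $r$-alternating functions are closed under nonnegative combinations, and under passage from $f$ to $f(\,\cdot\cap E)$.

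A *prior of order $r$*, where $2\le r\le\infty$, is an $r$-monotone $v$ with $v(\emptyset)=0$ and $v(\Theta)=1$. The priors of order $\infty$ are the belief functions.¹ Write $\bar v(A)=1-v(\Theta\setminus A)$, and let $\mathcal P_v$ be the polytope of probability functions $P\ge v$. We use two standard facts about priors of order 2, and hence of any higher order.

(i) For every chain of events, some $P\in\mathcal P_v$ agrees with $\bar v$ throughout the chain (Shapley, 1971).

(ii) The endpoints of an edge of $\mathcal P_v$ differ at exactly two atoms (Topkis, 1984).

Write $P(\phi)$ for the expectation of $\phi$. Applying (i) to the upper level sets of $\phi$, we obtain

$$\max_{P\in\mathcal P_v}P(\phi)=\int_0^\infty\bar v(\phi>t)\,dt-\int_0^\infty v(\phi<-t)\,dt. \tag{1}$$

Moreover, a single $P$ maximizes the expectation of the positive part of $\phi$ and minimizes that of the negative part.

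Evidence is a function $L:\Theta\to[0,1]$ with maximum 1. Certain evidence $E$ is the indicator $1_E$. A simple support function with focus $E$ and mass $s$ is the function equal to 1 on $E$ and $1-s$ elsewhere. In general, $L$ stands for the consonant support function whose random focus is $\{L>t\}$, with $t$ uniform on $[0,1)$.

A *history of order $r$* is a pair $(v,L)$ in which $v$ has order $r$ and $P(L)>0$ for all $P\in\mathcal P_v$. Its *Bayesian outcome* is the compact convex set²

$$K=\{P_L:P\in\mathcal P_v\},\qquad P_L(x)=\frac{P(x)L(x)}{P(L)}.$$

Put

$$u(A)=\max_{P\in\mathcal P_v}P(L1_A)=\int_0^1\bar v(A\cap\{L>t\})\,dt,\qquad \ell(A)=\min_{P\in\mathcal P_v}P(L1_A).$$

The *Dempster outcome* is the $r$-alternating function $D(A)=u(A)/u(\Theta)$. When $v$ is a belief function, the integral shows that $D$ is the plausibility function given by Dempster's rule of combination. For certain evidence and any order, $D(A)=\bar v(A\cap E)/\bar v(E)$, which is Dempster conditioning. Primes will mark the quantities belonging to a second history.

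The remaining definitions refer to $K$ alone. An event $C$ is *supported* if $Q(C)>0$ for all $Q\in K$. An event is *doubted* if its complement is supported, so subsets of doubted events are doubted. We say that $K$ is *spread* if each of its members gives positive probability to at least three atoms. Equivalently, every event with at most two atoms is doubted.

A *packing* is a list of sets $C_1,\dots,C_n$ with weights $w_i\ge0$ such that

$$h(x):=\sum_{i:\,x\in C_i}w_i\le1\quad\text{for every atom }x.$$

The *packing number* $\nu$ of $K$ is the greatest total weight of a packing by supported events. If there are $k$ disjoint supported events, then $\nu\ge k$, and if $k\ge3$ then $K$ is also spread.

**4.** We begin with what can be recovered exactly. The idea is to examine the odds between two events that do not exhaust the frame. The argument for the first lemma is the one underlying the familiar formula for posterior intervals (cf. Wasserman and Kadane, 1990).

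**Lemma 1:** If $C$ is supported and $A\cap C=\emptyset$, then $\ell(C)>0$ and

$$\max_{Q\in K}\frac{Q(A)}{Q(C)}=\frac{u(A)}{\ell(C)}.$$

**Proof:** The minimum defining $\ell(C)$ is attained, so it is positive. For every $P\in\mathcal P_v$,

$$\frac{P_L(A)}{P_L(C)}=\frac{P(L1_A)}{P(L1_C)}\le\frac{u(A)}{\ell(C)}.$$

The remark following (1), applied to $\phi=L1_A-L1_C$, provides a $P$ that gives equality. ∎

**Theorem 1:** If two histories of order 2 have the same spread Bayesian outcome, there is a $c>0$ such that $D'(A)=cD(A)$ for every doubted $A$.

**Proof:** By Lemma 1, for each supported $C$ we have $u'(A)=u(A)\,\ell'(C)/\ell(C)$ for all $A$ disjoint from $C$. In particular, $u$ and $u'$ vanish on the same doubted events.

Let $A_1$ and $A_2$ be doubted, with $u(A_i)>0$, and choose $x_i\in A_i$ with $u(\{x_i\})>0$. Taking $C=\Theta\setminus A_i$ shows that $u'/u$ has the same value at $A_i$ as at $\{x_i\}$. Since $K$ is spread, we may also take $C=\Theta\setminus\{x_1,x_2\}$, and so $u'/u$ has the same value at $\{x_1\}$ as at $\{x_2\}$. Thus $u'$ is a constant multiple of $u$ on the doubted events, and the same holds for $D'$ and $D$. ∎

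When the evidence is known to rule nothing out, no ambiguity remains. This covers all simple support functions with $s<1$.

**Theorem 2:** If two histories of order 2 have the same spread Bayesian outcome, and both $L$ and $L'$ are everywhere positive, then $D=D'$.

**Proof:** Let $M=L/L'$, and define $P_M$ as we defined $P_L$. We have $(P_M)_{L'}=P_L$, and updating by $L'$ is injective. Hence $P\mapsto P_M$ is a bijection from $\mathcal P_v$ onto $\mathcal P_{v'}$. Both it and its inverse carry segments to segments, so it carries edges to edges.

Let $P$ and $R$ be the endpoints of an edge of $\mathcal P_v$. By (ii), $R$ results from $P$ by moving some probability from an atom $y$ to an atom $x$. Then $R_M(x)>P_M(x)$ and $R_M(y)<P_M(y)$. By (ii) applied to $\mathcal P_{v'}$, the functions $P_M$ and $R_M$ agree at every other atom.

Since $K$ is spread, there is a third atom $o$ with $P(o)=R(o)>0$. The equation $P_M(o)=R_M(o)$ now gives $P(M)=R(M)$. The graph of a polytope is connected, so $P(M)$ has one value $\kappa$ at all vertices, and therefore throughout $\mathcal P_v$. It follows that

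$$u'(A)=\max_{P\in\mathcal P_v}P_M(L'1_A)=\max_{P\in\mathcal P_v}P(L1_A)/\kappa=u(A)/\kappa$$

for every $A$, and so $D'=D$. ∎

**5.** When the evidence may be certain, Theorem 1 leaves open the constant $c$ and the plausibilities of the undoubted events. To control them we need two lemmas about set functions.

Given a packing by subsets of a finite set $X$, and $0\le z<1$, select each index $i$ independently with probability $p_i=1-(1-z)^{w_i}$. Let $U$ be the union of the selected sets, and put $\Phi_b(z)=\mathbb E\,b(U)$. This function is analytic at $z=0$. By its *coefficients* we mean its Taylor coefficients there.

**Lemma 2:** Let $b$ be $j$-monotone on $X$, where $0\le j<\infty$. Then

(a) the coefficients of $\Phi_b$ of degree at most $j$ are nonnegative;

(b) the coefficients of $(b(X)-\Phi_b(z))/(1-z)$ of degree at most $j-1$ are nonnegative.

**Proof:** We use induction on $j$, for all $X$ and all packings at once. The constant term of $\Phi_b$ is $b(\emptyset)\ge0$, which settles the case $j=0$.

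Let $j\ge1$, and put the atoms in a linear order. For $Z\subseteq X$ and $x\in Z$, let $Z_{<x}$ be the set of members of $Z$ that precede $x$, and define

$$b_{x,Z}(Y)=\Delta_xb(Y\cup Z_{<x}),\qquad Y\subseteq X\setminus\{x\}.$$

This function is $(j-1)$-monotone. Indeed, any of its differences that involves an atom of $Z_{<x}$ vanishes, and any other is a difference of $b$ of order one higher. Adding the atoms of $Z$ to $U$ one at a time gives

$$b(U\cup Z)-b(U)=\sum_{x\in Z\setminus U}b_{x,Z}(U).$$

The event $x\notin U$ has probability $(1-z)^{h(x)}$. Conditional on it, $U$ is distributed as the random union $U^x$ formed from those $C_i$ that do not contain $x$. These sets are a packing in $X\setminus\{x\}$. Thus

$$G_Z(z):=\frac{\mathbb E[b(U\cup Z)-b(U)]}{1-z}=\sum_{x\in Z}(1-z)^{h(x)-1}\,\mathbb E\,b_{x,Z}(U^x).$$

Because $h(x)\le1$, all coefficients of $(1-z)^{h(x)-1}$ are nonnegative. By the induction hypothesis, then, the coefficients of $G_Z$ of degree at most $j-1$ are nonnegative. Taking $Z=X$ proves (b).

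For (a), regard $\Phi_b$ as a multilinear function of the $p_i$. Conditioning on whether $i$ is selected gives

$$(1-p_i)\,\frac{\partial\Phi_b}{\partial p_i}=\mathbb E[b(U\cup C_i)-b(U)].$$

Also $dp_i/dz=w_i(1-p_i)/(1-z)$. Hence $d\Phi_b/dz=\sum_iw_iG_{C_i}$, and (a) follows. ∎

For real $\nu>0$ define

$$N_r(\nu)=\sum_{0\le j<\min(r,\nu)}\binom{\nu-1}{j},$$

where $j$ runs over integers. Every term is positive.

**Lemma 3:** Take a packing of total weight $\nu>0$, and write $C_I=\bigcup_{i\in I}C_i$. There are numbers $\alpha_I$, for $I\ne\emptyset$, that depend only on $r$ and the weights and have the following property. For every $r$-alternating $f$ and every event $A$, the quantity

$$\hat f(A)=\sum_{I\ne\emptyset}\alpha_I\,f(A\setminus C_I)$$

satisfies

$$\Big(1-\frac1{N_r(\nu)}\Big)f(A)\le\hat f(A)\le f(A).$$

**Proof:** Put $N=N_r(\nu)$ and $q=\min(r,\lceil\nu\rceil)$. Apply Lemma 2 to $X=A$, the sets $C_i\cap A$, and the $q$-monotone function $b(Y)=f(A)-f(A\setminus Y)$. Write

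$$\frac{b(A)-\Phi_b(z)}{1-z}=\frac{\mathbb E f(A\setminus U)}{1-z}=\sum_{j\ge0}a_jz^j. \tag{2}$$

Then $a_0=f(A)$, and $a_{j-1}-a_j$ is the coefficient of degree $j$ in $\Phi_b$. The two parts of Lemma 2 therefore give

$$f(A)=a_0\ge a_1\ge\dots\ge a_{q-1}\ge0.$$

Consequently the alternating sum $\sigma=\sum_{j<q}(-1)^ja_j$ lies between 0 and $f(A)$.

Now expand the expectation in (2) according to the set $I$ of selected indices. The term for $I=\emptyset$ is $(1-z)^{\nu-1}f(A)$, and it contributes $Nf(A)$ to $\sigma$. Every other $I$ contributes $f(A\setminus C_I)$ multiplied by a number that depends only on $q$ and the weights. Call that number $-N\alpha_I$. Then $\sigma=N(f(A)-\hat f(A))$, and the bounds on $\sigma$ are the assertion. ∎

Two cases deserve comment. For $r=2$ and $\nu>1$ we have $N_2(\nu)=\nu$, and the lower bound reads $\sum_iw_if(A\setminus C_i)\ge(\nu-1)f(A)$. This is the fractional Shearer inequality.

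For $r=\infty$ and $\nu>1$ we have

$$N_\infty(\nu)\ge2^{\nu-1},$$

with equality when $\nu$ is an integer. The reason is that the full binomial series sums to $2^{\nu-1}$. The omitted terms vanish for integer $\nu$. Otherwise they begin with a negative term, alternate in sign, and decrease in size, so their sum is negative.

We come to the main theorem.

**Theorem 3:** Suppose two histories of order $r$ have the same spread Bayesian outcome, with packing number $\nu$. Put $\eta=1/N_r(\nu)$. Then

$$D'(A)\ge(1-\eta)\,D(A)\quad\text{for every doubted }A, \tag{3}$$

$$D'(A)\ge(1-\eta)^2D(A)\quad\text{for every }A. \tag{4}$$

The same holds with $D$ and $D'$ exchanged, and so $|D(A)-D'(A)|\le2\eta$ for every $A$. For $r=2$ we have $\eta=1/\nu$, and for belief functions $\eta\le2^{1-\nu}$.

**Proof:** The complements of the atoms are supported, and they form a packing with weights $1/(|\Theta|-1)$. Hence $\nu>1$, and the last sentence follows from the comments above.

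Apply Lemma 3 to a packing of weight $\nu$ by supported events. Each $A\setminus C_I$ with $I\ne\emptyset$ is doubted, so Theorem 1 gives $\hat D'=c\hat D$. Since $D(\Theta)=D'(\Theta)=1$,

$$c\ge c\hat D(\Theta)=\hat D'(\Theta)\ge1-\eta.$$

With Theorem 1 this proves (3). For arbitrary $A$,

$$D'(A)\ge\hat D'(A)=c\hat D(A)\ge(1-\eta)^2D(A).\qquad∎$$

The recovery is explicit. Lemma 1 and the proof of Theorem 1 compute $D$ on the doubted events, up to scale, from extreme odds in $K$. The quotient $\hat D(A)/\hat D(\Theta)$ can therefore be computed from $K$, and it lies between $(1-\eta)D(A)$ and $D(A)/(1-\eta)$. Table I of the appendix gives some values of $\eta$.

A belief function with few foci is recovered exactly, even when its rivals may have any number of foci.

**Corollary 1:** In Theorem 3, suppose $r=\infty$ and $D$ has fewer than $2^{\nu-1}-1$ foci. Then $D'=D$.

**Proof:** Let $m$ and $m'$ be the mass functions of $D$ and $D'$, and take $c$ from Theorem 1. Put $\delta(S)=cm(S)-m'(S)$ for $S\neq\emptyset$, and $\delta(\emptyset)=1-c$. Then $\delta$ sums to zero, and for doubted $A$,

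$$\sum_{S:\,S\cap A=\emptyset}\delta(S)=D'(A)-cD(A)=0.$$

This holds also for every subset of $A$. By Möbius inversion,

$$\sum_{S:\,S\cap A=T}\delta(S)=0\qquad(A\text{ doubted},\ T\subseteq A). \tag{5}$$

Suppose $\delta\ne0$, and let $S_0$ maximize $\delta$. Let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$, and let $W>0$ be their common total. Define $f(A)$ as the sum of $\delta^-(S)$ over those $S$ whose symmetric difference with $S_0$ meets $A$. Define $g(A)$ in the same way from $\delta^+$.

Both functions are nonnegative multiples of plausibility functions, and by (5) they agree on doubted events. We have $f(\Theta)=W$ and $g(\Theta)=W-\delta(S_0)$. Lemma 3 gives

$$g(\Theta)\ge\hat g(\Theta)=\hat f(\Theta)\ge(1-\eta)W,$$

so $\delta(S_0)\le\eta W$. Hence $\delta$ is positive on at least $1/\eta\ge2^{\nu-1}$ sets. Each of these, except possibly $\emptyset$, is a focus of $m$, which contradicts the hypothesis. Thus $\delta=0$, so that $c=1$ and $m=m'$. ∎

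On a sufficiently rich infinite frame the error disappears even at order 2.

**Corollary 2:** Let $v$ and $v'$ be normalized, monotone, supermodular functions on an arbitrary algebra of events, and let $v(E)>0$ and $v'(E')>0$. Suppose that conditionalizing the finitely additive $P\ge v$ on $E$, and the finitely additive $P\ge v'$ on $E'$, yields the same set. Suppose also that for every $k$ there are $k$ disjoint events of positive lower posterior probability. Then the two Dempster conditionals are equal.

**Proof:** Fix $A$ and $k\ge3$. Pass to the finite algebra generated by $A$, $E$, $E'$ and $k$ such events. Formula (1) holds for simple functions on any algebra (Schmeidler, 1986). Hence the restrictions of the $P\ge v$, and the probabilities that dominate the restriction of $v$, form compact convex sets with the same upper expectations. They are therefore the same set, and likewise for $v'$.

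We thus have two finite histories of order 2 with the same spread outcome and with $\nu\ge k$. By Theorem 3, $|D(A)-D'(A)|\le2/k$. Since $k$ was arbitrary, the corollary follows. ∎

**6.** We now show that the constants in (3) and (4) are the right ones. The following construction turns a pair of set functions into a pair of histories.

**Lemma 4:** Let $\mathcal H$ be a family of nonempty subsets of a finite set $\Omega$, such that every set of at most two atoms is disjoint from some member of $\mathcal H$. Let $f$ and $g$ be $r$-alternating on $\Omega$, bounded by 1, and equal on every set that is disjoint from some member of $\mathcal H$.

Then for $0<\gamma<1$ there are two histories of order $r$ on $\Omega\cup\{*\}$, each with certain evidence $\Omega$, that have the same spread Bayesian outcome. Its supported events are those that include a member of $\mathcal H$. As $\gamma\to0$, we have $u\to f$ and $u'\to g$ on the subsets of $\Omega$.

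**Proof:** Put $v_f(Y)=1-f(\Omega\setminus Y)$ if $*\in Y$, and $v_f(Y)=0$ otherwise. Each difference of $v_f$ of order at most $r$ is either zero or a difference, of order at most $r$, of the $r$-monotone function $1-f(\Omega\setminus\cdot)$. So $v_f$ is a prior of order $r$. Define $v_g$ similarly.

Let $v_0$ be the belief function with equal masses on the members of $\mathcal H$, and take

$$v=(1-\gamma)v_f+\gamma v_0,\qquad v'=(1-\gamma)v_g+\gamma v_0.$$

On subsets of $\Omega$ we then have

$$u=(1-\gamma)f+\gamma\bar v_0,\qquad u'=(1-\gamma)g+\gamma\bar v_0,\qquad \ell=\ell'=\gamma v_0.$$

This gives every assertion except that $K=K'$.

For that, it suffices to show that the two compact convex sets satisfy the same inequalities $Q(\phi)\le0$, where $\phi$ is a function on $\Omega$. By (1), such an inequality holds throughout $K$ just when

$$\int_0^\infty u(\phi>t)\,dt\le\int_0^\infty\ell(\phi<-t)\,dt. \tag{6}$$

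If $\{\phi<0\}$ includes a member of $\mathcal H$, then $u$ and $u'$ agree on every set $\{\phi>t\}$ that occurs here, so (6) is the same condition for both histories. If it does not, the right side is zero. Then (6) says that $u(\{x\})=0$ whenever $\phi(x)>0$. This again is the same condition for both, since $u$ and $u'$ agree on atoms. ∎

**Theorem 4:** (a) For every order $2\le r\le\infty$ and every integer $\nu=k\ge3$, neither the constant in (3) nor the constant in (4) can be increased, even if both histories have the same certain evidence.

(b) For $r=2$, the constant $1-1/\nu$ in (3) cannot be increased for any prescribed family of supported events arising from an $\mathcal H$ as in Lemma 4.

**Proof:** (a) Put $q=\min(r,k)$ and $N=N_r(k)$. For $e\in\{0,1\}$ define

$$d_e(0)=e,\qquad d_e(t)=\sum_{j=0}^{q-2}\binom{t-1}{j}\quad(t\ge1),$$

and on the subsets of a set of $k$ atoms define

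$$f_e(A)=\sum_{t=k-|A|}^{k-1}d_e(t).$$

The functions $f_0$ and $f_1$ agree on proper subsets. Since $\sum_{t=1}^{k-1}\binom{t-1}{j}=\binom{k-1}{j+1}$, their values on the whole set are $N-1$ and $N$.

To see that they are $r$-alternating, it is enough to check that the ordinary forward differences $\Delta^id_e(t)$ are nonnegative for $0\le i\le q-1$. For $t\ge1$,

$$\Delta^id_e(t)=\sum_{j=0}^{q-2-i}\binom{t-1}{j}\ge0.$$

In particular $\Delta^id_e(1)=1$ for $i\le q-2$, so that $\Delta^{i+1}d_e(0)=1-\Delta^id_e(0)$. The required differences at $t=0$ therefore alternate between 0 and 1.

Let $\Omega$ consist of two copies $\Omega_0$ and $\Omega_1$ of the $k$ atoms, and let $\mathcal H$ consist of the $k$ pairs of corresponding atoms. The packing number is $k$. For $0<\epsilon<1$, apply Lemma 4 to

$$f(A)=\frac{\epsilon f_1(A\cap\Omega_0)+f_0(A\cap\Omega_1)}{2N},\qquad g(A)=\frac{\epsilon f_0(A\cap\Omega_0)+f_1(A\cap\Omega_1)}{2N}.$$

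Let $\gamma\to0$, and then $\epsilon\to0$. For a nonempty doubted $A\subseteq\Omega$,

$$\frac{D'(A)}{D(A)}=\frac{u(\Omega)}{u'(\Omega)}\longrightarrow\frac{N-1}N.$$

For the event $\Omega_0$,

$$\frac{D'(\Omega_0)}{D(\Omega_0)}=\frac{u'(\Omega_0)}{u(\Omega_0)}\cdot\frac{u(\Omega)}{u'(\Omega)}\longrightarrow\Big(\frac{N-1}N\Big)^2.$$

(b) By linear programming duality there is a probability function $\mu$ on $\Omega$ with $\mu(C)\ge1/\nu$ for every $C\in\mathcal H$. The functions $f=\min(\mu,1-1/\nu)$ and $g=\mu$ are 2-alternating, and they agree on every set disjoint from a member of $\mathcal H$. Apply Lemma 4. On doubted events of positive plausibility, $D'/D=u(\Omega)/u'(\Omega)$, and this tends to $1-1/\nu$. ∎

**7.** We can now return to decisions. For each spread $K$ that arises from a history of order $r$, choose one such history, and let $K^*$ be the set of probability functions dominated by its Dempster outcome. This set depends only on $K$ and $r$. Let the Bayesian agent use $K^*$ when she has to act, counting a decision as admissible if it maximizes expected utility for some member of the set.

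Compare $K^*$ with the set dominated by the actual $D$. By Theorem 3 and (1), their upper expectations differ by at most $2\eta$ on all functions with values in $[0,1]$. By the minimax theorem, each member of either set is matched by a member of the other to within $2\eta$ on all such functions at once. Thus, for utilities in $[0,1]$, a decision admissible for either set is within $4\eta$ of optimal for some member of the other.

Four examples show why the hypotheses are there.

First, the outcome must be spread. For his urn, Kyburg reports a Bayesian interval $[0.5,0.8]$ and a Dempster value $0.8$. Table II gives two priors with just that Bayesian outcome, whose Dempster values are $0.8$ and $0.5$. Only two possibilities survive the evidence here, as in the puzzle of the three prisoners. Examples of this size cannot display the phenomenon we have studied.

Second, the agent must keep the set, since the intervals do not suffice. Give mass $\gamma/k$ to each of $k$ atoms $x$, give mass $(1-\gamma)/k$ to each pair $\{x,*\}$, and let the evidence exclude $*$. The Dempster outcome is the uniform probability. The Bayesian upper probability of a set of $j$ atoms is $j/(j+\gamma(k-j))$, which is nearly vacuous for small $\gamma$. By the theorem of Fagin, Halpern and Jaffray, these intervals belong to a belief function. Taken as a second prior, with $L\equiv1$, it has the same Bayesian intervals and a nearly vacuous Dempster outcome. This happens however large $k$ is.

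Third, the prior cannot be an arbitrary convex set. Given $K$ on $\Omega$ and any $Q_0\in K$, take the convex hull of $Q_0$ and the equal mixtures of members of $K$ with the point mass at $*$. Conditionalization on $\Omega$ gives $K$, while the only prior of maximum likelihood is the arbitrarily chosen $Q_0$.

Fourth, the results do not extend to all separable support functions, if the Bayesian multiplies the component likelihoods. Support $1/2$ for $E$ together with support $1/2$ for its complement gives a constant likelihood. Yet under Dempster's rule it changes every belief function that has a focus meeting both events.

Nothing here shows that an agent ought to act on the Dempster/Shafer intervals. It shows that, within the limits just described, she can postpone that choice. Convex Bayesian updating retains the Dempster/Shafer answer exactly when the evidence is known to exclude nothing, and otherwise up to an error that, for belief functions, falls exponentially with the number of disjoint supported events.

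---

**Table I**

The error $\eta=1/N_r(\nu)$

| $\nu$ | order 2 | order 3 | order 4 | belief functions |
|---|---|---|---|---|
| 3 | 1/3 | 1/4 | 1/4 | 1/4 |
| 5 | 1/5 | 1/11 | 1/15 | 1/16 |
| 10 | 1/10 | 1/46 | 1/130 | 1/512 |
| 20 | 1/20 | 1/191 | 1/1160 | 1/524288 |

**Table II**

$x$: white and magnetic; $y$: white and not magnetic; $*$: not white. The evidence is $\{x,y\}$.

| | First prior | Second prior |
|---|---|---|
| mass of $\{x\}$ | 0.2 | 0.5 |
| mass of $\{y\}$ | 0.2 | 0.125 |
| mass of $\{x,*\}$ | 0.6 | 0 |
| mass of $\{y,*\}$ | 0 | 0.375 |
| Bayesian interval for $x$ | [0.5, 0.8] | [0.5, 0.8] |
| Dempster interval for $x$ | [0.8, 0.8] | [0.5, 0.5] |

**Notes**

1. The orders are distinct, contrary to Theorem 2 of Kyburg (1984), which we do not use. On three atoms, the prior with value 0 on singletons and $1/2$ on pairs has order 2, but it gives mass $-1/2$ to the whole frame.

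2. For a simple support function with $s<1$, the passage from $P$ to $P_L$ is the Jeffrey shift that multiplies the odds on $E$ by $1/(1-s)$, as in Field (1978). Kyburg's Lemma 2 allows any Jeffrey shift. We take this one because it agrees with Dempster's rule on every point-valued prior.
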